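# Exponential Lower Bounds for Spatial Branch-and-Bound with Arbitrary Convex Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxations of nonconvex quadratically constrained quadratic programs can be tightened by bounding linear combinations of the variables, by convexifying over low-dimensional projections, and by branching. We prove unconditional lower bounds for algorithms that combine these devices with sums of squares. A node may be split into arbitrary convex cells in the space of the original variables. Each cell receives the degree-$d$ moment relaxation generated by the constraints, an objective cutoff, and all quadratic inequalities of Hessian rank at most $d$ that hold on the cell. For every $d\ge2$ we give explicit problems in $n$ variables on which closing more than a fraction $\delta$ of the gap requires solving $\exp(\Omega(\delta^3n/d^{15}))$ relaxations. For fixed $d$, an exponential bound also holds for concave minimization with $O(n)$ linear constraints. For the SDP-RLT relaxation, one holds with high probability for Gaussian box-constrained problems. Branching on lifted variables is not covered.

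Keywords: quadratically constrained quadratic programs; spatial branch-and-bound; bound tightening; sums of squares; lower bounds.

## 1 Introduction

This paper concerns the work needed to prove a lower bound for the problem

$$\min_x\ \{f(x) : g_i(x)\ge0,\ i=1,\dots,p\},\tag{1}$$

where $x\in\mathbb R^n$, the functions $f$ and $g_i$ are linear or quadratic, and the feasible region $\mathcal F$ is compact.

The McCormick relaxation [19] of (1) uses only bounds on individual variables. Mitchell, Pang, and Yu [20] strengthened it with bounds on the combinations $x_j-\alpha x_k$, computed under an objective cutoff. On some problems their inequalities reduced the branch-and-bound effort sharply. Linderoth [18] branched on triangles. Müller, Serrano, and Gleixner [22] exploited two-dimensional projections in a general solver, and Göß et al. [10] give recent results on envelopes over polygons. Products of valid inequalities [26], semidefinite constraints [1], and moment relaxations [16] add further strength. We ask whether the best possible choice of directions, projections, and subdivisions can keep the total effort polynomial.

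Known lower bounds do not settle this question. For integer programs, Jeroslow [13] treated branching on variables. Dadush and Tiwari [6], Dey, Dubey, and Molinaro [7], and Gläser and Pfetsch [9] treated general disjunctions, with linear programming relaxations at the nodes. Grigoriev [11] and Laurent [17] showed that moment relaxations can need high degree when there is no branching, and [12] gives size bounds for static and tree-like semialgebraic proofs in binary variables. The analysis of clustering in continuous optimization [8] counts boxes. We know of no published bound that allows both arbitrary convex subdivisions and moment relaxations of the pieces.

We prove three such bounds, for the model defined in §2.

- For every degree $d\ge2$ there are explicit instances of (1) on which closing more than a fraction $\delta$ of the gap takes $\exp(\Omega(\delta^3n/d^{15}))$ relaxations (Theorem 1). A single family therefore requires either degree $n^{\Omega(1)}$ or $\exp(n^{\Omega(1)})$ relaxations.
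- For every fixed degree and every fixed factor, there are concave problems with $O(n)$ linear constraints on which bounding the optimal value within that factor takes $e^{\Omega(n)}$ relaxations (Theorem 2).
- For Gaussian box-constrained problems, with high probability, $e^{o(n)}$ SDP-RLT relaxations do not improve the leading term of the eigenvalue bound (Theorem 3).

We show in §3 that a convex set containing a large enough share of a certain nonconvex region contains an ellipsoid that is round in almost every coordinate. In §4 we construct pseudo-expectations that satisfy all low-rank quadratic inequalities valid on such an ellipsoid, along with their products. The two are combined in §5. Linearly constrained problems are treated in §6.

## 2 Relaxations over convex cells

We write $|x|$ for the Euclidean norm and $B$ for the unit ball. A *cell* is a closed convex subset of $\mathbb R^n$. Given a cell $C$, a cutoff $\theta$, and an integer $d\ge2$, the *generators* are:

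1. the constraint functions $g_i$;
2. the function $\theta-f$;
3. every polynomial of degree at most two that is nonnegative on $C$ and has a Hessian of rank at most $d$.

The relaxation $R_d(C,\theta)$ consists of the linear functionals $L$ on polynomials of degree at most $d$ such that $L(1)=1$ and

$$L(q^2\gamma_1\cdots\gamma_k)\ge0\tag{2}$$

whenever $k\ge0$, the $\gamma_j$ are generators, and $2\deg q+\sum_j\deg\gamma_j\le d$.

The third class of generators contains every linear inequality valid on $C$. It also imposes the exact convex hull of the quadratic monomials over every $d$-dimensional linear image of $C$. In particular, it imposes both envelopes of $x_jx_k$ over the projection of $C$ onto $(x_j,x_k)$.

We also use the weaker SDP-RLT relaxation $R_{\rm SDP}(C,\theta)$. Here $L$ is defined on quadratics and satisfies $L(1)=1$, $L(g_i)\ge0$, and $L(f)\le\theta$. It is nonnegative on squares of affine functions, and on products of two affine functions that are nonnegative on the part of $C$ satisfying the linear constraints of (1).

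This relaxation already implies the inequalities of [20]. Suppose $\ell=x_j-\alpha x_k$ lies in $[\alpha^L,\alpha^U]$ on $C$. Then

$$L(x_j+\alpha x_k)^2\le4\alpha L(x_jx_k)+L(\ell^2)\le4\alpha L(x_jx_k)+(\alpha^L+\alpha^U)L(\ell)-\alpha^L\alpha^U.$$

It also implies the envelopes over triangles [2].

Let $R$ be either relaxation. A *run* maintains a list of cells, starting from one that contains $\mathcal F$, and applies the following steps in any order.

- **Branch.** Replace a cell $C$ by finitely many cells whose union contains $C\cap\mathcal F$.
- **Tighten.** If $L(a^Tx)\ge\beta$ for all $L\in R(C,\theta)$, replace $C$ by $C\cap\{x:a^Tx\ge\beta\}$.
- **Fathom.** If $R(C,\theta)=\emptyset$, delete $C$.

A run that ends with an empty list *certifies* $\theta$: it proves that the optimal value exceeds $\theta$. Its *cost* is the number of tightening and fathoming steps, each of which stands for one solved relaxation. Branching is free. It includes hyperplane, simplicial, and ellipsoidal subdivision, and even the replacement of $C$ by the convex hull of $C\cap\mathcal F$.

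The set $R(C,\theta)$ grows with $C$ and with $\theta$. Hence the model also covers an algorithm that tightens using an incumbent value above $\theta$ and stops when all node bounds exceed $\theta$.

**Proposition 1.** *Let $\mu$ be a probability measure on $\mathcal F$. Suppose $R(C,\theta)\ne\emptyset$ for every cell with $\mu(C)\ge e^{-h}$. Then every run that certifies $\theta$ has cost at least $e^h$.*

*Proof.* The measure of the union of the listed cells falls from one to zero. Branching does not decrease it, and fathoming decreases it by at most $e^{-h}$.

In a tightening step, take $\beta'<\beta$ and let $C'=C\cap\{x:a^Tx\le\beta'\}$. A member of $R(C',\theta)$ would belong to $R(C,\theta)$ and satisfy $L(a^Tx)\le\beta'$, which is impossible. So $\mu(C')<e^{-h}$. Letting $\beta'$ increase to $\beta$ shows that the step removes measure at most $e^{-h}$. □

## 3 Ellipsoids in large cells

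Fix $W>1$, and let $\mu_W$ be the uniform probability measure on

$$\mathcal F_W=\{x\in\mathbb R^n:1\le|x_i|\le W,\ i=1,\dots,n\}.$$

We use a result of Kannan, Lovász, and Simonovits [14, Theorem 4.1]: if the uniform distribution on a convex body has mean $c$ and covariance $\Sigma$, then the body contains $c+\Sigma^{1/2}B$.

The set $C\cap\mathcal F_W$ need not be convex, but its part in each orthant is. We will average the ellipsoids of these parts, after fixing a few coordinates so that all the others are well behaved. Conditioning to remove correlations is a known device [4], and entropy arguments of a related kind appear in [5].

**Lemma 1.** *Let $C$ be a cell with $\mu_W(C)\ge e^{-h}$, let $\tau>0$, and put $\rho=(W-1)/\sqrt{12}$. There are an index set $J$ with $\#J\le24h/\tau^2$, a vector $c$, and a symmetric matrix $A$ such that $c+AB\subseteq C\cap[-W,W]^n$ and:*

1. *for $i\in J$, we have $Ae_i=0$ and $1\le|c_i|\le W$;*
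2. *for $i\notin J$, we have $|c_i|\le\tau W$ and $|Ae_i-\rho e_i|\le\tau W$.*

*Proof.* Suppose the coordinates in a set $J$ have been fixed so that the resulting slice of $C\cap\mathcal F_W$ has positive volume in the remaining coordinates $I$. If $I$ is empty, this means that the fixed point lies in $C\cap\mathcal F_W$. Initially $J=\emptyset$. Let $x$ be uniform on the slice, and write

$$x_i=\omega_i\bigl(1+(W-1)u_i\bigr),\qquad\omega_i\in\{\pm1\},\quad u_i\in[0,1],\quad i\in I.$$

Let $D$ denote relative entropy with respect to the uniform distribution. Conditional relative entropies are averaged over the conditioning variables. Define

$$H_1=D(\omega,u),\qquad H_2=D(u\mid\omega),\qquad M=\sum_{i\in I}\mathbb E\bigl(\mathbb E[u_i\mid\omega]-\tfrac12\bigr)^2,$$

and let $\Phi=H_1+H_2-M$.

By Pinsker's inequality, a distribution with relative entropy $D$ changes the mean of a $[0,1]$-valued function by at most $\sqrt{D/2}$. Relative entropy with respect to a product measure is superadditive. Therefore

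$$M\le\tfrac12\sum_{i\in I}D(u_i\mid\omega)\le\tfrac12H_2,$$

so $\Phi\ge0$ for every slice. Initially $H_2\le H_1\le h$, so $\Phi\le2h$.

For $i\in I$, put

$$\alpha_i=D(\omega_i,u_i),\qquad\beta_i=D(u_i\mid\omega),\qquad\kappa_i=\sum_{j\in I\setminus\{i\}}\mathbb E\bigl[\operatorname{Cov}(u_i,u_j\mid\omega)^2\bigr].$$

Fix $x_i$ at a random value drawn from its marginal distribution. The new slice almost surely has positive volume. We mark its quantities with primes. The chain rule gives

$$\mathbb EH_1'=H_1-\alpha_i,\qquad\mathbb EH_2'=H_2-\beta_i.$$

Let $\hat u_j=\mathbb E[u_j\mid\omega,u_i]$. Since $\operatorname{Var}(u_i\mid\omega)\le1/4$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}(\hat u_j\mid\omega)\ge4\operatorname{Cov}(u_i,\hat u_j\mid\omega)^2=4\operatorname{Cov}(u_i,u_j\mid\omega)^2.$$

The $i$th term of $M$ is at most $\beta_i/2$. Hence

$$\mathbb EM'=\sum_{j\ne i}\Bigl(\mathbb E\bigl(\mathbb E[u_j\mid\omega]-\tfrac12\bigr)^2+\mathbb E\operatorname{Var}(\hat u_j\mid\omega)\Bigr)\ge M-\tfrac12\beta_i+4\kappa_i.$$

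Combining these relations, we obtain

$$\mathbb E\Phi'\le\Phi-\Delta_i,\qquad\Delta_i:=\alpha_i+\tfrac12\beta_i+4\kappa_i.\tag{3}$$

As long as some $\Delta_i$ exceeds $\tau^2/12$, fix that coordinate at a value that lowers $\Phi$ by at least $\tau^2/12$. This can happen at most $24h/\tau^2$ times. We arrive at a slice with $\Delta_i\le\tau^2/12$ for all $i\in I$.

Given a sign vector $\omega$ of positive probability, $x$ is uniform on a convex body in this slice. Let $c_\omega$ and $\Sigma_\omega$ be its mean and covariance, and set

$$c=\mathbb Ec_\omega,\qquad A=\mathbb E\,\Sigma_\omega^{1/2}.$$

Extend $c$ to $J$ by the fixed values, and $A$ by zeros. Then part 1 holds. For $v\in B$, the point $c+Av$ is an average of the points $c_\omega+\Sigma_\omega^{1/2}v$, so it lies in the convex set $C\cap[-W,W]^n$.

Now let $i\in I$. Pinsker's inequality gives $|c_i|\le W\sqrt{2\alpha_i}\le\tau W$. If the law of a $[0,1]$-valued variable $U$ is within total variation distance $s$ of the uniform law, then

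$$\bigl|\operatorname{Var}U-\tfrac1{12}\bigr|\le\bigl|\mathbb E(U-\tfrac12)^2-\tfrac1{12}\bigr|+\bigl(\mathbb EU-\tfrac12\bigr)^2\le\tfrac s4+\tfrac s2\le s.$$

Applying this conditionally on $\omega$ yields

$$\mathbb E\bigl|(\Sigma_\omega-\rho^2\mathrm{Id})e_i\bigr|^2\le(W-1)^4\bigl(\tfrac12\beta_i+\kappa_i\bigr)\le(W-1)^4\tau^2/12.$$

Finally,

$$\Sigma_\omega^{1/2}-\rho\,\mathrm{Id}=(\Sigma_\omega^{1/2}+\rho\,\mathrm{Id})^{-1}(\Sigma_\omega-\rho^2\mathrm{Id}),$$

and the inverse has norm at most $1/\rho$. Thus $|Ae_i-\rho e_i|\le(W-1)^2\tau/(\sqrt{12}\rho)\le\tau W$. □

## 4 Pseudo-expectations that fit inside a ball

A *pseudo-expectation of order $d$* on $\{\pm1\}^n$ is a linear functional $\tilde E$ on polynomials in $y$ of degree at most $2d$ such that

$$\tilde E1=1,\qquad\tilde E[q^2]\ge0,\qquad\tilde E[(y_i^2-1)q]=0$$

whenever the argument has degree at most $2d$. It defines a semi-inner product $\langle q,q'\rangle=\tilde E[qq']$ on polynomials of degree at most $d$, with seminorm $\|q\|$.

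For $k\in\{1,2\}$ and a polynomial $v$ of degree at most $k$, let $[v]_k$ be the least number such that

$$\|vq\|\le[v]_k\|q\|\qquad\text{whenever }\deg q\le d-k.$$

These quantities obey the triangle inequality. For affine $v$ and $v'$ we have

$$[v]_2\le[v]_1,\qquad[vv']_2\le[v]_1[v']_1,\qquad[y_i]_1=1,\qquad[y_i^2-1]_2=0.\tag{4}$$

The points of $\{\pm1\}^n$ have norm $\sqrt n$. For a product of pseudo-expectations, however, $[a^Ty]_1/|a|$ is bounded independently of the number of factors. This estimate is of the same type as the sum-of-squares hypercontractive inequalities of [3].

**Lemma 2.** *Let $\tilde E_0$ be a pseudo-expectation of order $d$ on $\{\pm1\}^m$ with $\tilde E_0y_i=0$ for all $i$. Divide $mt$ variables into $t$ blocks of size $m$, and define $\tilde E$ on a monomial by multiplying the values of $\tilde E_0$ on its blocks. Then $\tilde E$ is a pseudo-expectation of order $d$, and*

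$$[a^Ty]_1\le2\sqrt{dm}\,|a|\qquad\text{for all }a.$$

*Proof.* Let $H$ be the inner product space of polynomials of degree at most $d$ in one block, modulo those of seminorm zero. Polynomials of total degree at most $d$ map into $H^{\otimes t}$, where their inner product is $\tilde E[qq']$. Hence $\tilde E$ is nonnegative on squares. The other two conditions are immediate.

Let $H'\subseteq H$ be the image of the polynomials of degree at most $d-1$. Multiplication by a variable is an isometry from $H'$ into $H$. Let $a_b$ be the part of $a$ in block $b$. Let $M_b$ act on the $b$th factor by projecting orthogonally onto $H'$ and then multiplying by the linear form with coefficients $a_b$. Its operator norm is at most $\sqrt m\,|a_b|$.

Let $P_b$ project the $b$th factor onto the orthogonal complement of the constants. The means vanish, so $(\mathrm{Id}-P_b)M_b(\mathrm{Id}-P_b)=0$, and hence

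$$M_b=M_bP_b+P_bM_b(\mathrm{Id}-P_b).$$

The projections $P_b$ commute, and a monomial of degree at most $d$ is annihilated by all but at most $d$ of them. Every polynomial $q$ of degree at most $d$ therefore lies in the sum of the eigenspaces of $\sum_bP_b$ with eigenvalue at most $d$. It follows that $\sum_b\|P_bq\|^2\le d\|q\|^2$.

Now let $\deg q\le d-1$ and $q'=(a^Ty)q=\sum_bM_bq$. Then

$$\|q'\|^2=\sum_b\langle q',M_bq\rangle\le\sqrt m\sum_b|a_b|\bigl(\|q'\|\|P_bq\|+\|P_bq'\|\|q\|\bigr)\le2\sqrt{dm}\,|a|\,\|q\|\|q'\|.$$

This proves the bound. □

For $k\in\{1,2\}$, call a polynomial *$k$-admissible* if it is a sum of terms $\sigma(1+v)$ with constants $\sigma\ge0$, $\deg v\le k$, and $[v]_k\le1/(2d)$. When $k=2$, squares of affine functions are also allowed as terms.

**Lemma 3.** *If each $\gamma_j$ is $k_j$-admissible and $2\deg q+\sum_jk_j\le d$, then $\tilde E[q^2\prod_j\gamma_j]\ge0$.*

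*Proof.* Expand the product and absorb the squares into $q$. This preserves the degree condition. It remains to consider $q^2\prod_j(1+v_j)$, with at most $d$ factors. For a set $S$ of indices, repeated use of the definition gives $\|q\prod_{j\in S}v_j\|\le(2d)^{-\#S}\|q\|$. By the Cauchy–Schwarz inequality,

$$\tilde E\Bigl[q^2\prod_j(1+v_j)\Bigr]=\sum_S\Bigl\langle q,\ q\prod_{j\in S}v_j\Bigr\rangle\ge\Bigl(2-\bigl(1+\tfrac1{2d}\bigr)^d\Bigr)\|q\|^2\ge0.\qquad\square$$

**Lemma 4.** *Suppose $[a^Ty]_1\le K|a|$ for all $a$. Let $T$ be an affine map that sends the ball of radius $r=2dK$ about the origin into a cell $C$, and let $\gamma$ be nonnegative on $C$. If $\gamma$ is affine, then $\gamma\circ T$ is 1-admissible. If $\gamma$ is quadratic with Hessian rank at most $d$, then $\gamma\circ T$ is 2-admissible.*

*Proof.* In the affine case, $\gamma\circ T=\sigma+a^Ty$ with $r|a|\le\sigma$. Thus $[a^Ty]_1\le\sigma/(2d)$.

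In the quadratic case, $\gamma\circ T$ depends only on $\Pi y$, for some orthogonal projection $\Pi$ of rank at most $d+1$. It is nonnegative whenever $|\Pi y|^2\le r^2$, and this inequality holds strictly at the origin. By the S-lemma [24], there is $\sigma\ge0$ such that

$$\gamma\circ T-\sigma\bigl(1-|\Pi y|^2/r^2\bigr)$$

is nonnegative everywhere. This quadratic is therefore a sum of squares of affine functions. By (4),

$$\bigl[\,|\Pi y|^2/r^2\bigr]_2\le(d+1)K^2/r^2\le1/(2d).\qquad\square$$

## 5 A lower bound for every degree

Let $d\ge2$, $m=2d+1$, and $W=6m^2$. Divide $n=mt$ variables into blocks $I_1,\dots,I_t$ of size $m$, and consider

$$\begin{array}{ll}\min_x&\displaystyle f(x)=\sum_{i=1}^n(x_i^2-1)+\sum_{b=1}^t\Bigl(\sum_{i\in I_b}x_i\Bigr)^2\\[3mm]\text{subject to}&x_i^2\ge1,\quad-W\le x_i\le W,\qquad i=1,\dots,n.\end{array}\tag{5}$$

The feasible region is $\mathcal F_W$, and zero is an obvious lower bound.

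The optimal value is $t$. To see this, put $s=\sum_{i\in I_b}(|x_i|-1)\ge0$. A sum of an odd number of signs has absolute value at least one, so block $b$ contributes at least $2s+\max\{1-s,0\}^2\ge1$. A sign vector whose entries sum to one attains this value.

We use the following theorem of Grigoriev [11] and Laurent [17]; see also [15]. *For $m=2d+1$, there is a pseudo-expectation $\tilde E_0$ of order $d$ on $\{\pm1\}^m$ with $\tilde E_0y_i=0$ for all $i$ and $\tilde E_0[(y_1+\dots+y_m)^2]=0$.*

**Theorem 1.** *Let $0<\delta<1$ and $h=10^{-9}\delta^3n/m^{15}$. For problem (5), every cell $C$ with $\mu_W(C)\ge e^{-h}$ has $R_d(C,\delta t)\ne\emptyset$. Consequently, every run that uses $R_d$ and certifies $\delta t$ has cost at least $e^h$.*

*Proof.* Let $\tilde E$ be the product of $t$ copies of $\tilde E_0$. By Lemma 2 we may take $K=2\sqrt{dm}<\sqrt2\,m$.

Let $s_b=\sum_{i\in I_b}y_i$. For every monomial $q$ of degree at most $d-1$ we have $\|s_bq\|^2=\tilde E[s_b^2]=0$. The triangle inequality then gives

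$$[s_b]_1=0.\tag{6}$$

Set

$$\xi=\frac{\delta}{4m},\qquad\lambda=\sqrt{1+\xi},\qquad\eta=\frac{\delta}{12m^2},\qquad\tau=\frac{\eta}{2W}.$$

Take $J$, $c$, $A$, and $\rho$ from Lemma 1, and define

$$T(y)=c+\frac\lambda\rho Ay,\qquad L(q)=\tilde E[q\circ T].$$

We show that $\gamma\circ T$ is $(\deg\gamma)$-admissible for every nonconstant generator $\gamma$. Lemma 3 then gives (2), so that $L\in R_d(C,\delta t)$.

*Bounds and inequalities valid on the cell.* Since $m\ge5$, we have $\lambda<1.03$ and $\rho>1.7m^2$. Hence $\rho/\lambda>\sqrt2\,m^2>2dK$, and $T$ sends the ball of radius $2dK$ into $C\cap[-W,W]^n$. Lemma 4, applied to this intersection, covers the bounds in (5) and all generators of the third class.

*Nonconvex constraints.* For $i\in J$, the polynomial $T_i^2-1=c_i^2-1$ is a nonnegative constant. For $i\notin J$, write $T_i=\lambda y_i+v_i$. Part 2 of Lemma 1 gives

$$[v_i]_1\le\tau W+\frac{\lambda K}{\rho}\tau W\le\eta.$$

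We have $T_i^2-1-\xi=\lambda^2(y_i^2-1)+2\lambda y_iv_i+v_i^2$. By (4),

$$[T_i^2-1-\xi]_2\le2\lambda\eta+\eta^2\le3\eta=\frac\xi m<\frac{\xi}{2d}.\tag{7}$$

Thus $T_i^2-1$ is 2-admissible.

*The cutoff.* Let $j_b=\#(J\cap I_b)\le m$. The sum over a block is

$$\sum_{i\in I_b}T_i=\lambda s_b+\sum_{i\in I_b\setminus J}v_i+\sum_{i\in I_b\cap J}(c_i-\lambda y_i).$$

By (4) and (6),

$$\Bigl[\Bigl(\sum_{i\in I_b}T_i\Bigr)^2\Bigr]_2\le(m\eta+2Wj_b)^2\le2m^2\eta^2+8mW^2j_b.$$

For $i\in J$ we have $|c_i^2-1-\xi|\le W^2$. Adding these estimates and (7) gives

$$[f\circ T-\xi n]_2\le3\eta mt+2m^2\eta^2t+9mW^2\,\#J.\tag{8}$$

The first term on the right equals $\delta t/(4m)$, and the second is smaller. For the third, Lemma 1 gives $\#J\le96W^2h/\eta^2$, so

$$9mW^2\,\#J\le9\cdot96\cdot144\cdot6^4\,\frac{m^{13}h}{\delta^2}<2\cdot10^8\,\frac{m^{13}h}{\delta^2}<\frac{\delta t}{4m}.$$

The right side of (8) is therefore at most $3\delta t/(4m)$. Since $\xi n=\delta t/4$, we can write

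$$\delta t-f\circ T=\tfrac34\delta t\,(1+v),\qquad[v]_2\le\frac1m<\frac1{2d}.$$

So the cutoff is 2-admissible as well. The statement about runs follows from Proposition 1. □

A step that is valid for a relaxation of lower degree is also valid for $R_d$. Taking $t=m^{15}$ and $\delta=1/2$ shows that raising the degree cannot restore polynomial effort.

**Corollary 1.** *For odd $m\ge5$, consider (5) with $n=m^{16}$. Every run that certifies half the optimal value either uses a relaxation of degree greater than $(n^{1/16}-1)/2$ or has cost $\exp(\Omega(n^{1/16}))$.*

## 6 Linearly constrained problems

For polytopes we use a Gaussian measure, which gives a ball of almost the largest possible radius. Related arguments for symmetric convex sets occur in discrepancy theory; see, for example, [25].

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $\kappa>0$ with the following property. Let $P\subseteq\mathbb R^k$ be the intersection of $\nu$ slabs $|a_j^Tz|\le1$, where $|a_j|\le1$. There is a probability measure $\mu$ on $P$ such that every cell $C\subseteq P$ with $\mu(C)\ge e^{-\kappa\nu}$ contains a ball of radius $1-\varepsilon$ in an affine subspace of codimension at most $\varepsilon\nu$. The center of the ball is the point of that subspace nearest the origin.*

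*Proof.* Let $\Psi$ be the upper tail of the standard normal distribution. Choose $s$ so large that $\Psi(s)\le1/4$ and $5\Psi(s)\le\varepsilon\Psi(w)$, where $w=(1-\varepsilon)s$. Put $\kappa=\Psi(s)$.

Let $Z$ be standard Gaussian in $\mathbb R^k$, and let $\mu$ be the law of $Z/s$ conditioned to lie in $P$. By Šidák's inequality [27], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $sP$ has Gaussian measure at least $(1-2\kappa)^\nu\ge e^{-4\kappa\nu}$, and $C'=sC$ has Gaussian measure at least $e^{-5\kappa\nu}$.

For an affine subspace $F$, let $o_F$ be its point nearest the origin, and let $G_F$ be the standard Gaussian measure on $F$ centered at $o_F$. Start with $F=\mathbb R^k$. Suppose $C'\cap F$ does not contain the ball of radius $w$ in $F$ about $o_F$. By separation, there is a unit vector $a$ parallel to $F$ with $a^T(z-o_F)\le w$ on $C'\cap F$. By Fubini's theorem, some hyperplane $F'$ of $F$ orthogonal to $a$ satisfies

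$$G_{F'}(C')\ge\frac{G_F(C')}{1-\Psi(w)}\ge e^{\Psi(w)}G_F(C').$$

Replace $F$ by $F'$ and repeat. The measure cannot exceed one, so the process stops after at most $5\kappa\nu/\Psi(w)\le\varepsilon\nu$ steps. Dividing by $s$ gives the required ball. □

### 6.1 Concave minimization

Maximizing a norm over slabs is a standard source of gaps for semidefinite relaxations [23]. Such gaps survive exponentially many steps at any fixed degree.

**Theorem 2.** *Fix $d\ge2$ and $\Gamma\ge1$. There are $\kappa'>0$ and, for infinitely many $n$, polytopes in $\mathbb R^n$ with $O(n)$ facets that have the following property. If $f^*<0$ is the minimum of $f(x)=-|x|^2$ on the polytope, then every run that uses $R_d$ and certifies $\Gamma f^*$ has cost at least $e^{\kappa'n}$. The constants depend only on $d$ and $\Gamma$.*

*Proof.* Fix an integer $k>512\,\Gamma d^3$ and a $\frac12$-net $a_1,\dots,a_{\nu_0}$ of the unit sphere in $\mathbb R^k$. The polytope $P_0=\{z:|a_j^Tz|\le1,\ j=1,\dots,\nu_0\}$ lies in $2B$. Let $P=P_0^t$ and $n=kt$. Then $f^*\ge-4t$.

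Apply Lemma 5 with $\nu=\nu_0t$ and $\varepsilon=\min\{1/2,\,k/(2\nu_0)\}$. If $\mu(C)\ge e^{-\kappa\nu}$, then $C\cap P$ contains a ball $c+\frac12VB$. Here $V$ has $n'\ge n/2$ orthonormal columns and $V^Tc=0$.

Let $\tilde E$ be the uniform expectation on $\{\pm1\}^{n'}$. Lemma 2 with $m=1$ gives $K=2\sqrt d$. Put $T(y)=c+Vy/(4dK)$. Lemma 4, applied to $C\cap P$, covers all generators except the cutoff. For the cutoff,

$$\Gamma f^*-f\circ T=\Bigl(\Gamma f^*+|c|^2+\frac{n'}{64d^3}\Bigr)+\frac1{64d^3}\sum_i(y_i^2-1).$$

The constant in parentheses is at least $-4\Gamma t+kt/(128d^3)>0$, so this polynomial is 2-admissible by (4). Lemma 3 gives $R_d(C,\Gamma f^*)\ne\emptyset$. Proposition 1 completes the proof, with $\kappa'=\kappa\nu_0/k$. □

### 6.2 Random box-constrained problems

The preceding instances consist of independent blocks. Our last result concerns dense problems. Let $G$ be an $n\times n$ matrix of independent standard normal entries, let $Q=(G+G^T)/\sqrt{2n}$, and consider

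$$\min_x\ \{x^TQx:-1\le x_i\le1,\ i=1,\dots,n\}.\tag{9}$$

With probability tending to one, the eigenvalue bound $n\lambda_{\min}(Q)$ is $-(2+o(1))n$. Montanari and Sen [21] showed that the basic semidefinite relaxation has the same leading term. As in their proof, we work in an extreme eigenspace.

**Theorem 3.** *For every $\delta\in(0,0.4)$ there is $\kappa>0$ such that the following holds with probability tending to one as $n\to\infty$. The optimal value of (9) is at least $-1.6n$, but every run that uses $R_{\rm SDP}$ and certifies $-(2-\delta)n$ has cost at least $e^{\kappa n}$.*

*Proof.* For vertices $x$ and $x'$ of the box,

$$\mathbb E(x^TQx-x'^TQx')^2=\tfrac4n\bigl(n^2-(x^Tx')^2\bigr)\le4|x-x'|^2.$$

Compare with the process $2Z^Tx$, where $Z$ is standard Gaussian. The Sudakov–Fernique inequality [28] shows that the expected minimum over the vertices is at least $-2\sqrt{2/\pi}\,n>-1.596n$. This minimum is a $\sqrt{2n}$-Lipschitz function of $G$, so it is within $o(n)$ of its mean with probability tending to one. The off-diagonal part of the objective is minimized at a vertex, and $\mathbb E\sum_i|Q_{ii}|=O(\sqrt n)$. This proves the first claim.

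Choose $\varepsilon\in(0,1)$ with $(2-\varepsilon)(1-\varepsilon)^3/(1+\varepsilon)\ge2-\delta$. By the semicircle law, there is $\alpha\in(0,1)$ such that the lowest $k=\lceil\alpha n\rceil$ eigenvalues of $Q$ are at most $-(2-\varepsilon)$, with probability tending to one. Let the columns of $U$ be corresponding orthonormal eigenvectors, and let $\beta$ be the largest norm of a row of $U$. The range of $U$ is uniformly distributed. Concentration on the sphere and a union bound give $\beta^2\le(1+\varepsilon)k/n$, again with probability tending to one.

The set $P=\{z:Uz/\beta\in[-1,1]^n\}$ is an intersection of $n$ slabs as in Lemma 5. Apply that lemma with parameter $\varepsilon\alpha$, and carry its measure to the box by the map $z\mapsto Uz/\beta$. If a cell $C$ has measure at least $e^{-\kappa n}$, then $C\cap[-1,1]^n$ contains a ball of radius $r=(1-\varepsilon)/\beta$ and dimension at least $(1-\varepsilon)k$. This ball lies in the range of $U$.

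Let $c$ be the center of the ball and $\Pi$ the orthogonal projection onto its direction space. Define

$$L(1)=1,\qquad L(x)=c,\qquad L(xx^T)=cc^T+r^2\Pi.$$

Then $L$ is nonnegative on squares. Let $\gamma_1$ and $\gamma_2$ be affine functions that are nonnegative on $C\cap[-1,1]^n$, with gradients $a_1$ and $a_2$. We have $\gamma_j(c)\ge r|\Pi a_j|$, and so

$$L(\gamma_1\gamma_2)=\gamma_1(c)\gamma_2(c)+r^2(\Pi a_1)^T(\Pi a_2)\ge0.$$

Finally, $c^TQc\le0$, which gives

$$L(x^TQx)\le-(2-\varepsilon)(1-\varepsilon)kr^2\le-(2-\delta)n.$$

Thus $R_{\rm SDP}(C,-(2-\delta)n)\ne\emptyset$, and Proposition 1 applies. □

## 7 Conclusions

Bounds on linear combinations and envelopes over projections can shorten a global search considerably. Our results show that no choice of these devices makes the search subexponential in the worst case, even with arbitrary convex branching and moment relaxations of any fixed degree. With SDP-RLT relaxations, the same obstruction occurs on typical Gaussian box-constrained problems.

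The bounds are asymptotic, and we have not tried to optimize the constants or the exponent 15. The model does not include branching on lifted variables, lifted cuts beyond those in §2, decomposition into independent subproblems, or pruning by symmetry or optimality conditions. These exclusions matter: for fixed $d$, problem (5) is easy once its blocks are solved separately. We leave open whether a comparable bound holds when cells may be defined by arbitrary quadratic inequalities, and whether Theorem 3 extends to every fixed degree.
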